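# Memory Cost of Zero Bias in Markovian LSA and Statistical Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huo, Chen and Xie showed that constant-stepsize linear TD learning has no asymptotic bias if the value function is realizable and a simulator supplies an independent successor of each visited state. Inference then takes memory linear in the dimension $d$. We determine the cost of removing the simulator. On a single trajectory, every deterministic, geometrically forgetting recursion with zero bias needs about $d^2/4$ state variables, even on finite chains that mix in $O(d)$ steps, and $d^2$ variables suffice. For arbitrary randomized algorithms with $S$ bits of memory, we prove a tradeoff at horizons $T$ of the order of the mixing time: valid coordinate-wise confidence intervals must be wider than the simulator rate $\sqrt{d/T}$ by a factor $d/\sqrt S$. This factor is tight up to logarithms. Point estimation pays no polynomial penalty.

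## 1 Introduction

Linear stochastic approximation (LSA) solves a linear system through the update $\theta_{t+1}=\theta_t+\alpha(A_t\theta_t+b_t)$. Its main example in reinforcement learning is temporal difference (TD) learning. The iterates are attractive for inference because they give a confidence interval (CI) for every coordinate while storing $O(d)$ numbers. With Markovian data and a constant stepsize, however, these CIs are centered at a stationary mean that usually differs from the target $\theta^*$.

Huo, Chen and Xie [HCX23, Proposition 5.4] identified an exception. Realizable linear TD has zero bias in the *semi-simulator* regime, where each update uses a freshly simulated successor of the current state. Often only the trajectory itself is available. We ask whether another algorithm of comparable size can do without the simulator.

We prove two lower bounds and match both. The first concerns exact zero bias for deterministic, time-homogeneous recursions, and holds on rapidly mixing chains. The second concerns finite-sample CIs. It covers every one-pass algorithm, including those that randomize, vary their stepsizes or tolerate some bias.

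| | Semi-simulator | Single trajectory |
|---|---|---|
| State variables for zero bias | $d$ suffice [HCX23] | $\Theta(d^2)$ |
| CI width with $S$ bits, $d\log T\lesssim S\le d^2$ | $O(\sqrt{d/T})$ | $\widetilde\Theta\big(\frac{d}{\sqrt S}\sqrt{d/T}\big)$ |

Here $\widetilde\Theta$ hides powers of $\log T$. The upper bounds on width require $T\gtrsim d^4\log^2T$.

### 1.1 Related Work

The bias of constant-stepsize Markovian LSA is characterized in [HCX22]. Richardson–Romberg (RR) extrapolation reduces it, and [LNS25] derives error bounds for RR with the optimal leading term. The self-normalized procedure of [ZZS26] is centered, at a fixed stepsize, at the extrapolated stationary mean. These works analyze particular algorithms, whereas our lower bounds cover all algorithms of a given size.

Closest to this paper is inference from adaptively collected data. For unrestricted adaptive designs, estimating one coordinate can cost an extra factor $\sqrt d$ regardless of memory [KDL+21, LYG+23]. Under sufficient exploration, the decorrelated estimator of [DMST18] controls the bias. It maintains a $d\times d$ matrix and is equivalent to stochastic gradient descent run backward in time. Reverse experience replay [KNJN21] uses a similar reversal. Our single-trajectory upper bounds adapt this idea, and our contribution is that its memory cost is necessary. One of our hard instances is a panel with predetermined regressors, the setting of Nickell's bias [Nic81].

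Memory lower bounds for independent samples are known for parity learning [Raz16], correlation detection [DS18] and high-precision regression [SSV19, Ope26]. In the regression results, limited memory costs at most a logarithmic factor in the precision. Here it costs a factor polynomial in $d$, caused by dependence in the data.

Our proofs borrow several ideas. Lemma B.1 combines strong data processing and a direct sum, as in [BGM+16, HLPS19], with a truncation in the spirit of [Raz16]. The use of the Borsuk–Ulam theorem follows [DHM89]. The pathwise TD inequality in Lemma A.1 is of the kind used in [SW96].

## 2 Problem Setup

A *problem* consists of a Markov chain $(s_t)$ on a Borel space, a reward function $r$ and a feature map $\phi$ into $\mathbb R^d$, $d\ge3$. The discount $\gamma\in(0,1)$ is fixed, and the positive constants $c,C$ depend only on $\gamma$. The value function is $V(s)=\mathbb E[\sum_{t\ge0}\gamma^tr(s_t)\mid s_0=s]$.

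**Assumption 1.** The chain is uniformly ergodic and stationary.

We write $t_{\rm mix}$ for its total variation mixing time at level $1/4$.

**Assumption 2.** We have $\|\phi\|\le1$, $|r|\le1$ and $V=\phi^\top\theta^*$ for some $\theta^*\in\mathbb R^d$.

Like TD, algorithms see a state only through the observation $o_t=(\phi_t,r_t)=(\phi(s_t),r(s_t))$. TD is the LSA with
$$A_t=\phi_t\big(\gamma\phi(s_t')-\phi_t\big)^\top,\qquad b_t=r_t\phi_t .$$
On a *single trajectory*, $s'_t=s_{t+1}$. With a *semi-simulator*, the $s'_t$ are independent successors of the $s_t$, given the trajectory. In both regimes
$$A_t\theta^*+b_t=\delta_t\phi_t,\qquad \delta_t=r_t+\gamma V(s_t')-V(s_t),\tag{2.1}$$
where $|\delta_t|\le C$ and $\mathbb E[\delta_t\mid s_u,\,u\le t]=0$. On a single trajectory, $\delta_t$ may be correlated with later features.

**Definition 2.1.** Let $\ell=20000\,d$. A sequence of observations is *exciting* if $\sum_t\phi_t\phi_t^\top\succeq I$ over every $\ell$ consecutive times.

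No window shorter than $d$ can have this property, so exciting features explore every direction at the fastest possible rate, up to a constant that we have not optimized. Poor exploration is therefore not the source of our lower bounds. One exciting window implies $\|\theta^*\|^2\le C\ell$.

## 3 Lower Bound for Zero Bias

A *recursion with $N$ state variables* has the form
$$z_{t+1}=F(z_t,o_t,o_{t+1})\in\mathbb R^N$$
and produces outputs $H(z_t,o_t)\in\mathbb R^d$, which are averaged at no cost. The maps $F$ and $H$ may be nonlinear.

**Definition 3.1.** The recursion is *forgetting* if the following hold.

1. There is a map $Z$ on exciting left-infinite sequences, continuous in the product topology, such that $z_t=Z(\dots,o_{t-1},o_t)$ solves the recursion.
2. For some $C_0<\infty$ and $\rho\in(0,1)$, two such sequences that agree in their last $j$ entries give outputs within $C_0\rho^j$ of each other.

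Its *asymptotic bias* is $\mathbb E[H(z_t,o_t)]-\theta^*$ along the two-sided stationary trajectory.

This is a form of fading memory [BC85], with no restriction on $C_0$ or $\rho$. By Lemma A.2, TD with a small constant stepsize is forgetting, with $N=d$. So is RR extrapolation over $M$ such stepsizes, with $N=Md$.

**Theorem 3.2.** *There is a constant $C$ with the following property. Suppose that a forgetting recursion has zero asymptotic bias on every finite-state problem that satisfies Assumptions 1–2, has only exciting trajectories, and has $t_{\rm mix}\le Cd$. Then*
$$N\ge\Big\lfloor\frac{d-1}2\Big\rfloor^2 .$$

Appendix B.1 contains the proof. Later features may depend on the current noise, so an unbiased recursion must fix the weight of that noise before it sees them. The correct weights form the inverse of a matrix of earlier features. The state must therefore encode this matrix.

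## 4 Lower Bound for Statistical Inference

We now drop determinism, time-homogeneity, forgetting and exact unbiasedness. An *$S$-bit algorithm* has a random seed $\omega$ and updates
$$z_{t+1}=F_t(z_t,o_t,o_{t+1},\omega)\in\{0,1\}^S,\qquad 0\le t<T .$$
It outputs intervals $I_1,\dots,I_d$ as a function of $(z_T,\omega)$. The maps $F_t$ are arbitrary measurable functions.

Let $\mathcal M_T$ be the class of problems that satisfy Assumptions 1–2, have $t_{\rm mix}\le1400\,T$, and for which $o_0,\dots,o_T$ is exciting with probability at least $0.99$. An algorithm is *valid* if $\mathbb P(\theta_i^*\in I_i)\ge0.95$ for each $i$ and each problem in $\mathcal M_T$. Simultaneous coverage is not required.

**Theorem 4.1.** *Let $\ell\le T\le e^{cd}$. For every valid $S$-bit algorithm on a single trajectory, some problem in $\mathcal M_T$ satisfies*
$$\frac1d\sum_{i=1}^d\mathbb E|I_i|\ \ge\ \frac{c}{\log^2T}\cdot\frac{d}{\sqrt{S+d}}\cdot\sqrt{\frac dT}.$$

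Appendix B.2 contains the proof. It constructs one data distribution with two explanations. In the first, a coefficient is nonzero and its regressor depends on past noise. In the second, the coefficient is zero and the regressor depends on future noise. A small memory cannot detect correlation between old regressors and new noise, so it cannot tell these data from independent noise with coefficient zero. Spreading the correlation over all dyadic time scales makes the penalty persist when $T$ is far larger than $\ell$.

The hard problems have mixing time of order $T$. The theorem makes no claim about horizons far beyond the mixing time.

## 5 Matching Procedures and Guarantees

The propositions of this section are proved in Appendix B.3.

### 5.1 Zero Bias on a Single Trajectory

Following the reversal idea of [DMST18], consider
$$G_{t+1}=G_t+\alpha(G_tA_t+I),\qquad\text{with output } G_tb_t.\tag{5.1}$$

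**Proposition 5.1.** *For $\alpha\le c/d^2$, recursion (5.1) is forgetting with $N=d^2$. It has zero asymptotic bias on every problem that satisfies Assumptions 1–2 and has only exciting trajectories.*

Determinism is needed in Theorem 3.2. Keep a uniformly random basis vector $u_t$ and a vector $w_t$. With a small probability $q$, redraw $u_{t+1}$ and set $w_{t+1}=\alpha u_{t+1}$. Otherwise keep $u_t$ and set $w_{t+1}=(1-q)^{-1}(I+\alpha A_t^\top)w_t+\alpha u_t$. Then $d\,\mathbb E[u_tw_t^\top\mid\text{data}]$ follows (5.1), so the output $d\,u_tw_t^\top b_t$ has zero bias. This scheme treats one coordinate at a time, and Theorem 4.1 limits all such savings.

### 5.2 Confidence Intervals

To estimate $\theta^*_i$ from $2n$ transitions, start from $w_0=0$ and compute
$$w_{t+1}=w_t+\alpha\big(A_t^\top w_t+\mathbf 1\{t<n\}\,e_i\big),\qquad \hat\theta_i=\frac1n\sum_{t<2n}w_t^\top b_t.\tag{5.2}$$
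We run as many coordinates in parallel as memory allows, and give each group its own segment of the trajectory.

**Proposition 5.2.** *Let $T\ge Cd^4\log^2T$ and $S\ge Cd\log T$.*

1. *On a single trajectory, (5.2) gives a valid $S$-bit algorithm with widths at most $C\max\{1,\,d\sqrt{(\log T)/S}\}\sqrt{d/T}$.*
2. *With a semi-simulator, averaged constant-stepsize TD gives a valid $S$-bit algorithm with widths at most $C\sqrt{d/T}$.*

Neither part uses the bound on $t_{\rm mix}$. Part 1 matches Theorem 4.1 within a factor $C\log^{5/2}T$ for $S\le d^2$.

### 5.3 Point Estimation

**Proposition 5.3.** *Let $T\ge Cd^4\log^2T$. On a single trajectory, TD with $O(d\log T)$ bits returns $\hat\theta$ such that, for every problem in $\mathcal M_T$, with probability at least $0.95$,*
$$\Big(\frac1d\sum_{i}(\hat\theta_i-\theta_i^*)^2\Big)^{1/2}\le C\sqrt{\frac{d\log T}{T}}.$$

With near-linear memory, most coordinates are thus estimated at almost the simulator rate. Valid CIs must still be wider, on average, by a factor of nearly $\sqrt d$.

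## 6 Conclusion

The semi-simulator in the zero-bias result of [HCX23] is worth a factor $d$ in memory. For finite-sample CIs, memory can be traded against squared width at a fixed product, up to logarithms. Our bounds leave open the constant between $1/4$ and $1$ in Theorem 3.2 and the exact power of $\log T$ in Theorem 4.1. We have not optimized the requirement $T\gtrsim d^4\log^2T$ in the upper bounds.

## Appendix A. Properties of the TD Recursion

Let $m$ be a multiple of $\ell$. Call $(A_t)$ *$m$-regular* if every window $W$ of $m$ consecutive times satisfies, for all $v$,
$$\sum_{t\in W}v^\top A_tv\le-\frac{1-\gamma}2\sum_{t\in W}(\phi_t^\top v)^2\le-\frac{(1-\gamma)m}{2\ell}\|v\|^2.\tag{A.1}$$

**Lemma A.1.** *On a single trajectory, excitation implies $m_1$-regularity with $m_1=\lceil1/(1-\gamma)\rceil\ell$. With a semi-simulator, outside an event of probability $0.01$, excitation up to time $T$ implies $m_2$-regularity with some $m_2\le C\ell^2\log T$.*

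*Proof.* Excitation gives the second inequality in (A.1). Put $y_t=\phi_t^\top v$. On a single trajectory,
$$\sum_Wv^\top A_tv=\sum_W(\gamma y_ty_{t+1}-y_t^2)\le-(1-\gamma)\sum_Wy_t^2+\tfrac12\|v\|^2,$$
and the choice of $m_1$ absorbs the last term.

The semi-simulator changes $A_t$ by $\gamma\phi_t(\phi(s'_t)-\phi_{t+1})^\top$. These are martingale differences of Frobenius norm at most $2$. By [Pin94, Theorem 3.5], a sum of $m$ of them has norm above $x$ with probability at most $2e^{-x^2/(8m)}$. So with probability $0.99$, every window sum changes by at most $C\sqrt{m\log T}\,\|v\|^2$. This is absorbed when $m\ge C\ell^2\log T$. ∎

**Lemma A.2.** *Let $(A_t)$ be $m$-regular and $\alpha\le c/(m\ell)$. The following hold with time running in either direction.*

1. *A product of $j$ consecutive factors $I+\alpha A_t$ has norm at most $2e^{-c\alpha j/\ell}$.*
2. *Start from $w=0$ and apply $w\leftarrow w+\alpha(A_t^\top w+u_t)$, with $\|u_t\|\le1$, at $n\ge m\ell$ consecutive times. Let $w_{(t)}$ be the value just before time $t$ is processed. Then $\|w\|\le C\ell$ throughout, and $\sum_t(\phi_t^\top w_{(t)})^2\le C\ell n$.*

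*Proof.* Since $\|A_t\|\le2$, the product over a window is $\Pi=I+\alpha\sum_WA_t+O(\alpha^2m^2)$. By (A.1),
$$\|\Pi\|^2\le1-\alpha(1-\gamma)m/(2\ell).\tag{A.2}$$
An incomplete window has norm at most $e^{2\alpha m}$. This proves part 1, and summing the geometric series gives $\|w\|\le C\ell$.

Telescoping $\|w\|^2$ over the complete windows gives $-\sum_t w_{(t)}^\top A_tw_{(t)}\le C\ell n$. Within a window, $w$ moves by at most $C\alpha m\ell\le C$. Freezing it at its initial value therefore changes each term $w^\top A_tw$ or $(\phi_t^\top w)^2$ by at most $C\ell$. Applying (A.1) to the frozen values bounds the contribution of the complete windows by $C\ell n$. The remaining times contribute at most $Cm\ell^2\le C\ell n$. ∎

## Appendix B. Delayed Proofs

### B.1 Proof of the Zero-Bias Lower Bound (Theorem 3.2)

Let $n=\lfloor(d-1)/2\rfloor$ and $p=d+2$. Suppose first that $d=2n+1$, and split vectors into blocks of sizes $n,n,1$. Let
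$$\mathbb S=\{M\in\mathbb R^{n\times n}:\|M-\tfrac34I\|_F=\tfrac14\}.$$
Matrices in $\mathbb S$ have singular values in $[\frac12,1]$.

**Step 1: Words.** A *word* with matrix $M\in\mathbb S$ has *marks* $\zeta_1,\dots,\zeta_{n+1}\in\{-1,0,1\}$, at most two of them nonzero. It consists of the following $p$ observations, and then between $0$ and $p$ *idle* observations $(0,0)$.

| Position | Feature | Reward |
|---|---|---|
| $a=1,\dots,n$ | $\frac12(e_a,0,\zeta_a)$ | $\zeta_a$ |
| $n+1$ | $\frac12(0,0,\zeta_{n+1})$ | $\zeta_{n+1}$ |
| $n+1+a$, for $a=1,\dots,n$ | $\frac12(e_a,M^\top e_a,0)$ | $0$ |
| $p-1$ | $0$ | $-\gamma$ |
| $p$ | $\frac12(0,0,1)$ | $1$ |

For even $d$, insert before position $p-1$ an observation with reward $0$ whose feature is half the spare basis vector. That coordinate of $\theta^*$ is $0$, and nothing else changes.

For $v=(v_1,v_2,v_3)$, let $E^2=4\sum(\phi^\top v)^2$, summed over one word. The table gives successively $|v_3|\le E$, $\|v_1\|\le(1+\sqrt2)E$ and $\|v_2\|\le2(2+\sqrt2)E$. Hence $\sum\phi\phi^\top\succeq I/216$ over each word, and every concatenation of words is exciting.

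**Step 2: Two families of problems.** In both families, a word has no idle steps with probability $1-\kappa$, and otherwise a number uniform on $\{1,\dots,p\}$. Marks are independent and are drawn when their position is reached. Marks not mentioned are zero.

- *Feedback problem $(M_+,M_-,j)$.* The mark $\zeta_j$ takes each value $\pm1$ with probability $\varepsilon$. A word uses $M_\sigma$, where $\sigma$ is the sign of the latest nonzero mark, including its own. Here $\theta^*=(0,0,2)$.
- *Drift problem $(M,a)$.* Every word uses $M$. We have $\zeta_a=-1$ with probability $\gamma\varepsilon$, and $\zeta_{a+1}=1$ with probability $\varepsilon$. Here $\theta^*=2(\gamma\varepsilon e_a,\,-\gamma\varepsilon M^{-1}e_a,\,1)$.

The state records the position, the current mark, the remaining idle time and, for feedback, the sign $\sigma$.

We check the Bellman equation for $\phi^\top\theta^*$. In the feedback problem, this function equals $1$ at position $p$, the mark at positions $1,\dots,n+1$, and $0$ elsewhere. Marks have mean zero, so the equation holds. In the drift problem, the only change is the value $\gamma\varepsilon+\zeta_a$ at position $a$. It has mean zero and equals $\zeta_a+\gamma\,\mathbb E\zeta_{a+1}$, as required.

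Let $\varepsilon\in(\frac14,\frac12)$ and $\kappa\in(\frac12,1)$. From any state, a word begins within $2p$ steps. Each length in $\{p+1,\dots,2p\}$ has probability at least $1/(2p)$, so seven word lengths sum to any given integer in $[9p,13p]$ with probability at least $c/p$. Independently, the seventh word leaves any given sign with probability at least $1/4$.

Thus a word begins at any given time in $(11p,13p]$, with any given sign, with probability at least $c/p$. In stationarity this probability is at most $1/p$. Decomposing by the start of the current word shows that the law at time $13p$ dominates $c$ times the stationary law. So $t_{\rm mix}\le Cd$, and the recursion has zero bias on these problems.

**Step 3: Analytic continuation.** For a left-infinite sequence of words, let $f\in\mathbb R^n$ be the sum, over the last word, of the middle block of the outputs. Put $g(\varepsilon,\kappa)=\mathbb Ef$ for the stationary sequence of words. By the ergodic theorem, zero bias gives
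$$g(\varepsilon,\kappa)=\mathbb E[\text{word length}]\cdot(\text{middle block of }\theta^*)\tag{B.1}$$
for the parameters of Step 2. The right side is a polynomial in $(\varepsilon,\kappa)$.

Call a word *plain* if it has no nonzero marks and no idle steps. Define $f_m$ by replacing all but the last $m$ words with plain words that use the matrix in force at that point. Forgetting gives $\|f-f_m\|\le C_1\rho^m$ for some finite $C_1$.

The patterns $\chi$ of marks and idle steps are i.i.d. across words, with probabilities $q_\chi$ that are polynomials in $(\varepsilon,\kappa)$. The sign in force before a word is uniform and independent of that word's pattern and all later ones. Hence $g_m=\mathbb Ef_m$ is a polynomial. Expanding $\mathbb E[f_{m+1}-f_m]$ over $m+1$ patterns gives, also for complex parameters,
$$\|g_{m+1}-g_m\|\le2C_1\rho^m\Big(\sum_\chi|q_\chi|\Big)^{m+1}.$$
On the rectangle $[0,\frac12]\times[0,1]$ we have $\sum|q_\chi|=1$. So $g_m$ converges uniformly on a convex complex neighborhood of it. The limit is analytic, (B.1) holds throughout that neighborhood, and derivatives converge.

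**Step 4: Responses to one mark.** At $(\varepsilon,\kappa)=(0,0)$, (B.1) for a drift problem shows that $f=0$ on the sequence of plain $M$-words.

Take this sequence and set $\zeta_j=\pm1$ in the word that lies $i$ places before the last. Let $\Phi_{j,\pm}^M$ be the sum of the resulting values of $f$ over $i\ge0$. The sum converges by forgetting. At $(0,0)$, only sequences with a single nonzero mark contribute to $\partial_\varepsilon g_m$. Differentiating (B.1) for the drift problem therefore gives
$$\gamma\,\Phi^M_{a,-}+\Phi^M_{a+1,+}=-2\gamma p\,M^{-1}e_a.\tag{B.2}$$

Let $z(M)\in\mathbb R^N$ be the value of $Z$ on the sequence of plain $M$-words. Suppose that $z(M_+)=z(M_-)$, and consider the feedback problem. All plain words end with the same observation. So the recursion cannot tell which matrix preceded a single mark $\pm1$. From the marked word onward, it behaves as in the sequence that uses $M_\pm$ throughout. Differentiating (B.1) gives
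$$\Phi^{M_+}_{j,+}+\Phi^{M_-}_{j,-}=0\qquad\text{whenever }z(M_+)=z(M_-).\tag{B.3}$$

**Step 5: Conclusion.** If $z(M)=z(M')$, apply (B.3) to the pairs $(M,M)$, $(M,M')$ and $(M',M)$. This gives $\Phi^M_{j,\pm}=\Phi^{M'}_{j,\pm}$ for all $j$, and (B.2) then gives $M=M'$. So $z$ is a continuous injection of a sphere of dimension $n^2-1$ into $\mathbb R^N$. By the Borsuk–Ulam theorem, $N\ge n^2$. ∎

### B.2 Proof of the Width Lower Bound (Theorem 4.1)

#### B.2.1 Hidden Correlations

Let $X_{v,j},Y_v\in\mathbb R^n$, for $1\le v<J$ and $1\le j\le k$, and write $X_v=(X_{v,j})_j$. Under $Q_0$, these are independent standard Gaussian vectors. Under $Q_i$, $1\le i\le k$, we instead set $Y_v=\rho_vX_{v,i}+\sqrt{1-\rho_v^2}\,Y'_v$, with $|\rho_v|<1$ and fresh standard Gaussians $Y_v'$. Let $\omega$ be independent of all of these, with the same law in every case.

**Lemma B.1.** *Let $z_0$ be fixed and $z_v=F_v(z_{v-1},\omega,Y_{<v},X_{\ge v})\in\{0,1\}^{S'}$ for $1\le v\le J$. Let $\mathrm{TV}_i$ be the total variation distance between the laws of $(z_J,\omega)$ under $Q_i$ and $Q_0$. Then*
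$$\frac1k\sum_{i=1}^k\mathrm{TV}_i^2\le2\Big(1+\frac{S'}k\Big)\sum_v\rho_v^2.$$

*Proof.* Let $\nu$ be the standard Gaussian measure and $\psi(x)=x\log x-x+1$. For $g\ge0$, put $\mathrm{Ent}(g)=\int\psi(g)\,d\nu-\psi(\int g\,d\nu)$. Let $U_\rho g(y)=\int g(\rho y+\sqrt{1-\rho^2}\,x)\,d\nu(x)$. The Gaussian logarithmic Sobolev inequality gives [BGL14, Chapter 5]
$$\mathrm{Ent}(U_\rho g)\le\rho^2\,\mathrm{Ent}(g).\tag{B.4}$$

Fix $i$. Let $\sigma_v=(z_v,\omega,Y_{<v},X_{\ge v})$, and write $\sigma_v=(W_v,X_v)$ for $v<J$. The passage to $\sigma_{v+1}$ draws $Y_v$, discards $X_v$, and applies a fixed map to $(W_v,Y_v)$.

We construct sub-probability measures $\mu_v$ that lie below both the $Q_0$-law and the $Q_i$-law of $\sigma_v$. Let $f_v\le1$ be the density of $\mu_v$ relative to the $Q_0$-law, and put $D_v=\mathbb E_{Q_0}\psi(f_v)$. The two laws of $\sigma_1$ coincide, so take $f_1=1$. To obtain $\mu_{v+1}$, apply the $Q_i$-transition to $\mu_v$ and cap the resulting density at $1$.

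Relative to the product of the $Q_0$-law of $W_v$ and $\nu$, let $g$ and $q$ be the densities of $(W_v,X_{v,i})$ under $\mu_v$ and $Q_0$. They exist because $z_v$ takes finitely many values, and $g\le q$. After the $Q_i$-draw, $(W_v,Y_v)$ has density $U_{\rho_v}g$.

Applying a map cannot increase $\mathbb E\psi$, by Jensen's inequality. Capping cannot increase it either, since $\psi\ge0=\psi(1)$. Therefore, with expectations over $W_v$ under $Q_0$,
$$D_{v+1}\le\mathbb E\,\psi\Big(\int g\,d\nu\Big)+\mathbb E\,\mathrm{Ent}(U_{\rho_v}g)\le D_v+\rho_v^2\,\mathbb E\int\psi(g)\,d\nu .$$
For $0\le x\le y$ we have $\psi(x)\le1+\psi(y)$. Also $\mathbb E\int\psi(q)\,d\nu$ is the mutual information $I(X_{v,i};W_v)$ under $Q_0$. Hence
$$D_J\le\sum_v\rho_v^2\big(1+I(X_{v,i};W_v)\big).$$
Under $Q_0$, the $X_{v,i}$ are independent of each other and of $(\omega,Y_{<v},X_{>v})$. So $\sum_iI(X_{v,i};W_v)\le I(X_v;W_v)\le S'$.

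Finally, $\mu_J$ lies below both laws, and $\psi(x)\ge(1-x)^2/2$ on $[0,1]$. Thus $\mathrm{TV}_i\le\mathbb E_{Q_0}(1-f_J)\le\sqrt{2D_J}$. Squaring and averaging over $i$ completes the proof. ∎

#### B.2.2 A Gaussian Panel with Two Explanations

Let $k=\lfloor(d-1)/5\rfloor$ and $n=d-1-k\ge4k$. The condition $\ell\le e^{cd}$ lets us assume that $d$ is large. Let $J=2^h$ be the least power of two with $2nJ\ge1000T$. Put
$$S'=S+1,\qquad\lambda=\tfrac1{20}\big(h^3J(1+S'/k)\big)^{-1/2}.$$

For $1\le v<J$, let $m_v$ be the largest power of two dividing $v$. Let $L_v,R_v\in\{0,1\}^J$ be the indicator vectors of the integer intervals $(v-m_v,v]$ and $(v,v+m_v]$. For each of the $h$ values of $m_v$, these intervals partition $\{1,\dots,J\}$. In particular $\sum_vm_v=hJ/2$. Define
$$K=I+\mathbf 1\mathbf 1^\top+\frac1h\sum_v(L_vL_v^\top+R_vR_v^\top).$$
Its diagonal entries equal $3$. Each pair $t<s$ has $L_v(t)=R_v(s)=1$ for exactly one $v$, and $c_v:=3-K_{st}\in(1,2]$ depends only on $v$. So $D=\sum_vc_vR_vL_v^\top$ is strictly lower triangular, and
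$$K+D+D^\top=3\,\mathbf 1\mathbf 1^\top.\tag{B.5}$$

The panel has $n$ independent units observed over $J$ rounds. Each unit has an intercept $\eta$, noise $\epsilon\sim N(0,I_J)$ independent of $\eta$, and mutually independent regressors $\xi_1,\dots,\xi_k\sim N(0,K)$.

- Under hypothesis $0$, everything is independent, $\eta\sim N(0,1)$, and $y=\eta\mathbf 1+\epsilon$.
- Under hypothesis $i$, we take $\eta\sim N(0,1+3\lambda^2)$ and $y=\eta\mathbf 1+\lambda\xi_i+\epsilon$. The variables are jointly Gaussian, and the only nonzero cross-covariances among $\eta,\epsilon,\xi_1,\dots,\xi_k$ are
$$\mathbb E[\xi_i\eta]=-3\lambda\mathbf 1,\qquad\mathbb E[\xi_i\epsilon^\top]=\lambda D .$$

This law exists if $K\succeq9\lambda^2\mathbf 1\mathbf 1^\top+\lambda^2DD^\top$. Cauchy–Schwarz over the $h$ scales gives $\|D^\top u\|^2\le2hJ\sum_v(R_v^\top u)^2$. The condition then follows from $9\lambda^2\le1$ and $2\lambda^2h^2J\le1$.

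Since $D$ is strictly lower triangular, the noise of a round is independent of the intercepts, the earlier noise, and all regressors up to and including that round. This is the first explanation of the data.

For the second, (B.5) gives, under hypothesis $i$,
$$\mathbb E[\xi_iy^\top]=\lambda(K+D-3\,\mathbf 1\mathbf 1^\top)=-\lambda D^\top,$$
$$\mathbb E[yy^\top]=I+\mathbf 1\mathbf 1^\top+\lambda^2(K+D+D^\top-3\,\mathbf 1\mathbf 1^\top)=I+\mathbf 1\mathbf 1^\top .$$
So the observed data differ from hypothesis $0$ only through the correlation of $\xi_i$ with *later* responses. We can therefore generate unit $a$ as
$$\xi_j=\xi_j^0+\sum_v\frac{X_{v,j}(a)}{\sqrt h}L_v,\qquad y=y^0+\sum_v\frac{Y_v(a)}{\sqrt{hm_v}}R_v.\tag{B.6}$$
Here $\xi^0_j$ and $y^0$ are independent centered Gaussians with covariances $K-h^{-1}\sum_vL_vL_v^\top$ and $I+\mathbf 1\mathbf 1^\top-\sum_v(hm_v)^{-1}R_vR_v^\top$. The first matrix is positive semidefinite by the definition of $K$. So is the second, because the subtracted term is an average of $h$ orthogonal projections.

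Set $\rho_v=-\lambda c_vh\sqrt{m_v}$. Comparing covariances shows that (B.6) under $Q_i$ has the law of the observed data under hypothesis $i$, for $0\le i\le k$. Moreover,
$$\sum_v\rho_v^2\le2\lambda^2h^3J=\frac1{200(1+S'/k)}.\tag{B.7}$$
In (B.6), round $v$ involves only $\xi^0$, $y^0$, $X_{\ge v}$ and $Y_{<v}$.

#### B.2.3 Embedding the Panel in a TD Problem

Now let $\eta\in\mathbb R^n$ collect the intercepts, and let $\Xi_v\in\mathbb R^{n\times k}$ collect the regressors of round $v$. Put $B=\sqrt{C\log T}$.

Let $\tilde\eta$ and $\tilde\epsilon$ be $\eta$ and $\epsilon$ with entries of modulus above $B$ set to zero. Let $\tilde\Xi_v=\Xi_v$ if $\|\Xi_v\|\le4\sqrt n$ and all its entries have modulus at most $B$, and let $\tilde\Xi_v=0$ otherwise. Define $\tilde y$ from the truncated variables by the formula of the first explanation. Then $|\tilde y_{v,a}|\le3B$.

For each hypothesis and each value of $\eta$, we define a problem. An *episode* runs through the rounds $v$ and, within each round, through the units $a$. At the start of round $v$, it draws $\Xi_v$ from its conditional law given $\eta$ and the earlier regressors and noise. Each pair $(v,a)$ produces two states.

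- The *query* has reward $0$ and feature $\frac\varsigma2\big(e_a,\ \tilde\Xi_v^\top e_a/(4\sqrt n),\ 0\big)$, where $\varsigma$ is a fresh uniform sign.
- On entering the *answer*, we draw $\epsilon_{v,a}$ and a uniform variable $u\in[-1,1]$, and set $\zeta=\mathrm{sign}(\varsigma\tilde y_{v,a}/(3B)-u)$. The reward is $\zeta$ and the feature is $\frac\zeta2e_d$.

A state records its position and everything drawn so far in the episode. There is also a state $\circ$ with zero feature and reward. Every state moves to $\circ$ with probability $p_0=1/(1000T)$. Otherwise the episode advances, with $\circ$ leading to the first query and the last answer leading to $\circ$. The chain is uniformly ergodic, with $t_{\rm mix}\le\lceil(\log4)/p_0\rceil\le1400T$.

*Realizability.* Put $g_0=2\gamma(1-p_0)/(3B)$ and $\Delta=4\sqrt n\,\lambda g_0$. Under hypothesis $i$, let
$$\theta^*=(g_0\tilde\eta,\ \Delta e_i,\ 2),$$
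with middle block zero under hypothesis $0$. Given a query state, $\tilde\epsilon_{v,a}$ has mean zero, so $\phi^\top\theta^*=\gamma(1-p_0)\mathbb E\zeta$ there. At an answer, $\phi^\top\theta^*=\zeta$ equals the reward. After an answer or $\circ$, the next value has mean zero because of the fresh sign. So the Bellman equation holds everywhere, and Assumption 2 is satisfied. Since $nJ\le1000T$ and $h\le C\log T$,
$$\Delta\ge\frac c{\log^2T}\cdot\frac d{\sqrt{S+d}}\sqrt{\frac dT}.\tag{B.8}$$

*Restarts.* The position evolves independently of the contents of the episode. The stationary probability of $\circ$ is $p_0/(1-(1-p_0)^{2nJ+1})\le2p_0$. So $s_0,\dots,s_T$ avoid $\circ$ with probability at least $0.996$.

*Excitation.* Let $\mathcal G$ be the event that nothing in the panel is truncated and $\sigma_{\min}(\Xi_{v+1}-\Xi_v)\ge\sqrt n/3$ for all $v$. Under every hypothesis, with $\eta$ random, $\Xi_v$ has i.i.d. $N(0,3)$ entries. Also $\Xi_{v+1}-\Xi_v$ has i.i.d. centered Gaussian entries of variance at least $2$.

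The singular values of a standard Gaussian $n\times k$ matrix lie within $\sqrt k+x$ of $\sqrt n$, except with probability $2e^{-x^2/2}$ [DS01, Theorem II.13]. Take $x=\sqrt n/4$. Since $T\le e^{cd}$ and the panel has $O(T^2)$ variables, a union bound gives $\mathbb P(\mathcal G^c)\le10^{-4}$.

On $\mathcal G$, write $M_v=\Xi_v/(4\sqrt n)$. For $x_1\in\mathbb R^n$ and $x_2\in\mathbb R^k$, let $E=\|x_1+M_vx_2\|^2+\|x_1+M_{v+1}x_2\|^2$. Then $\|x_2\|^2\le288E$ and $\|x_1\|^2\le578E$. Including the answers, two consecutive rounds thus have $\sum\phi\phi^\top\succeq I/3464$. Any $\ell$ consecutive steps of an episode contain more than $3464$ disjoint such pairs, so the episode is exciting.

Call $\eta$ *good* if $\mathbb P(\mathcal G^c\mid\eta)\le0.005$. Under each hypothesis, $\eta$ is good with probability at least $0.98$, by Markov's inequality. A good $\eta$ gives a problem in $\mathcal M_T$.

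#### B.2.4 Conclusion of the Proof

In the *real experiment* for hypothesis $i$, we draw $\eta$ and run the algorithm on the resulting problem.

In the *ideal experiment*, we draw a panel and a stationary starting position. We feed the algorithm $T+1$ observations of one episode, computing answers from $y$ in place of $\tilde y$. If the position is $\circ$ or the observations do not fit in the episode, we feed it nothing. The two experiments can be coupled to agree unless $\circ$ is visited or $\mathcal G$ fails. This has probability at most $0.005$.

The ideal experiment applies the same rule to the observed panel under every hypothesis. Generate that panel by (B.6). Let $\omega$ collect the seed, the starting position, the signs, the uniform variables, $\xi^0$ and $y^0$. Let $z_v$ be the memory after round $v$ together with the last answer, which is $S'$ bits in all. Lemma B.1 and (B.7) give $\frac1k\sum_i\mathrm{TV}_i\le0.1$.

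By validity, the ideal experiment has $\Delta\in I_{n+i}$ under hypothesis $i$ with probability at least $0.98\cdot0.95-0.005>0.92$. Likewise it has $0\in I_{n+i}$ under hypothesis $0$ with probability above $0.92$. Under hypothesis $0$, both points thus lie in $I_{n+i}$ with probability at least $0.84-\mathrm{TV}_i$. Returning to the real experiment under hypothesis $0$,
$$\frac1k\sum_{i=1}^k\mathbb P\big(\eta\text{ good},\ |I_{n+i}|\ge\Delta\big)\ge0.84-0.1-0.005-0.02>0.7 .$$
So some good $\eta$ gives a problem with $\sum_i\mathbb E|I_{n+i}|\ge0.7k\Delta$. Since $k\ge cd$, (B.8) completes the proof. ∎

### B.3 Proofs of the Upper Bounds (Propositions 5.1–5.3)

**Proof of Proposition 5.1.** By Lemmas A.1 and A.2, the series
$$G_t=\alpha\sum_{j\ge0}(I+\alpha A_{t-j})\cdots(I+\alpha A_{t-1})$$
converges geometrically and uniformly on exciting sequences. It solves (5.1), so the recursion is forgetting. By (2.1),
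$$G_tb_t=\theta^*+\delta_tG_t\phi_t-\alpha^{-1}(G_{t+1}-G_t)\theta^*.$$
The second term has mean zero because $G_t$ depends only on the states up to time $t$. The third has mean zero by stationarity. ∎

**Finite precision.** In the next two proofs, round all stored numbers to multiples of $T^{-10}$, and output arbitrarily if one exceeds $T^{10}$. On a regular sequence, Lemma A.2(1) rules out overflow and shows that rounding changes the estimates by $O(1/T)$. Each number then takes $O(\log T)$ bits, and we may analyze the exact recursions.

**Proof of Proposition 5.2.** *Part 1.* Take $\alpha=c/(m_1\ell)$. Treat $q=\min\{d,\lfloor S/(Cd\log T)\rfloor\}$ coordinates at a time, on $\lceil d/q\rceil$ segments of length $2n\asymp Tq/d$. Then $n\ge C\ell^3\log T$. From (2.1) and (5.2),
$$n(\hat\theta_i-\theta^*_i)=\sum_{t<2n}\delta_t\,\phi_t^\top w_t-\alpha^{-1}w_{2n}^\top\theta^* .$$
On an exciting trajectory, Lemma A.2 gives $\|w_{2n}\|\le C\ell e^{-c\alpha n/\ell}$, so the last term is at most $1$ in modulus. It also gives $\sum_t(\phi_t^\top w_t)^2\le C\ell n$.

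The first term is a martingale with predictable coefficients $\phi_t^\top w_t$. Stop it just before their sum of squares exceeds $C\ell n$. By Chebyshev's inequality, the stopped martingale is at most $C\sqrt{\ell n}$ in modulus with probability $0.99$. Hence $|\hat\theta_i-\theta_i^*|\le C\sqrt{\ell/n}$ with probability at least $0.98$, which gives the stated width.

*Part 2.* Take $\alpha=c/(m_2\ell)$, $\theta_0=0$, $n=\lfloor T/2\rfloor$ and $\bar\theta=\frac1n\sum_{t=n}^{2n-1}\theta_t$. For the analysis only, define $w_{2n}=0$ and $w_t=w_{t+1}+\alpha(A_t^\top w_{t+1}+\mathbf 1\{t\ge n\}e_i)$. Telescoping $w_t^\top(\theta_t-\theta^*)$ gives
$$n(\bar\theta_i-\theta_i^*)=\sum_{t<2n}\delta_t\,\phi_t^\top w_{t+1}-\alpha^{-1}w_0^\top\theta^* .$$
Given the trajectory, the $\delta_t$ are independent with mean zero, and $w_{t+1}$ depends only on the $s'_u$ with $u>t$. So the sum is a martingale in reversed time. We have $\alpha n\ge C\ell\log T$, and $(A_t)$ is $m_2$-regular with probability at least $0.98$. The argument of part 1 gives $|\bar\theta_i-\theta^*_i|\le C\sqrt{\ell/n}$ with probability at least $0.97$. ∎

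**Proof of Proposition 5.3.** Take $\theta_0=0$, $m=m_1$ and $\alpha=C\ell(\log T)/T$, so that $\alpha m^2\ell\le c$. Let $x_j=\theta_{jm}-\theta^*$. Let $\Pi_j$ be the product of the factors $I+\alpha A_t$ over $jm\le t<(j+1)m$, and let $N_j=\sum_t\delta_t\phi_t$ over the same window. Then
$$x_{j+1}=\Pi_jx_j+\alpha N_j+O(\alpha^2m^2),\qquad\|\Pi_j-I\|\le C\alpha m,\qquad\|N_j\|\le Cm .$$
If the window is exciting, (A.2) gives $\|\Pi_j\|^2\le1-2a$ with $a=c\alpha m/\ell$. Expand the square and use $C\alpha^2m^2\|x_j\|\le a\|x_j\|^2+C\alpha^2m$ to obtain
$$\|x_{j+1}\|^2\le(1-a)\|x_j\|^2+2\alpha x_j^\top N_j+2\alpha^2\|N_j\|^2+C\alpha^2m .$$
The right side is nonnegative on every trajectory, since $a\le\frac12$. Given the past, $N_j$ has mean zero and second moment at most $Cm$.

Let $u_j$ be the expectation of $\|x_j\|^2$ times the indicator that the first $j$ windows are exciting. It follows that $u_{j+1}\le(1-a)u_j+C\alpha^2m$. At $j=\lfloor T/m\rfloor$,
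$$u_j\le C\ell e^{-aj}+C\alpha\ell\le Cd^2(\log T)/T.$$
Markov's inequality completes the proof, with $\hat\theta=\theta_{jm}$. ∎
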